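\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.9cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Intractable claims known only through data]{Robust Utility Maximization with Intractable Claims Known Only through Data: Minimax Regret and the Size of the Ambiguity Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

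\begin{abstract}
An investor holds a claim whose dependence on the market is unknown, and she observes only $N$ independent samples of it. We determine how much worst-case utility she must lose, and how large her ambiguity set should be, in the $\varphi$-divergence model of Guan, Liang and Ma. We work with a class of bounded, possibly non-additive utilities that contains all their examples. In a complete market with an atomless pricing kernel, the minimax regret is of order $1/N$ if and only if a weighted Bobkov--Ledoux functional of the pricing kernel is finite. This criterion involves neither the dimension of the claim nor the regularity of its law, and the Black--Scholes market satisfies it. When it fails, every exponent in $(1/2,1)$ can occur. When it holds, the robust payoff with radius $\varphi''(1)z^2/(2N)$ attains the optimal rate. Apart from a degenerate case, its reported value is then a lower confidence bound for its true value, of level $\Phi(z)+O(N^{-1/2}\log N)$. The proofs rest on a description of the optimal payoff as the Merton payoff of a shadow utility, which also holds in incomplete markets.
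\vskip 5pt\noindent
MSC codes: 91G10, 90C15, 90C47, 62C20, 49Q22
\end{abstract}
\maketitle

\section{Introduction}

In Merton's problem the investor knows the joint law of all the risks she carries. An insurer, or an employee with deferred compensation, often does not. She holds an \textbf{intractable claim}, whose dependence on traded assets she cannot identify. \citet{HX} and \citet{LXZ} evaluate her payoff under the least favorable dependence, and \citet{CX} treat an $\alpha$-maxmin criterion. These papers take the law of the claim as given and use quantile methods.

In practice that law is estimated. To account for the estimation error, \citet{GLM} let it range over a $\varphi$-divergence ball, and they also allow non-additive utilities. For this random distributionally robust optimization (RDRO) problem they study existence, uniqueness, and the duality between its constrained and penalized forms. The center and radius of the ball are inputs to their theory, so the statistical questions behind the model remain. How much utility is lost because the law must be estimated? Does the robust payoff make the best use of the data? What should the radius be? We answer these three questions.

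\subsection{Problem setup}
Let $\mc A$ be the set of affordable payoffs and $\nu$ the true law of the claim. Put
\begin{equation}\label{eq:J}
J(X,\nu)=\inf_{\gamma\in\Pi(\mP_X,\nu)}\int U\dd\gamma,\qquad
v(\nu)=\sup_{X\in\mc A}J(X,\nu),\qquad \Reg(X)=v(\nu)-J(X,\nu),
\end{equation}
where $\Pi$ denotes the set of couplings. The investor knows the market and $U$. She observes independent $Y_1,\dots,Y_N\sim\nu$, with empirical measure $\nu_N$, and solves
\begin{equation}\label{eq:rdro}
J^c(\eta)=\sup_{X\in\mc A}\inf_{\nu'\in D_\eta}J(X,\nu'),\qquad
D_\eta=\{\nu':D_\varphi(\nu',\nu_N)\le\eta\}.
\end{equation}
We write $\hat X_\eta$ for the solution. For a positive random variable $Z$ with distribution function $F$, define
\begin{equation}\label{eq:B}
\mc B(Z)=\int_{\{0<F<1\}}\frac{F(r)(1-F(r))}{F'(r)}\,w(r)\dd r\in[0,\infty].
\end{equation}
Here $F'$ is the a.e.\ derivative, and the weight $w$, given in \eqref{eq:w}, bounds the investor's risk tolerance. For $w\equiv1$ this is the functional $J_2$ with which \citet{BL} characterize the parametric rate for empirical measures in the $W_2$ distance.

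\subsection{Challenges and contributions}
A small divergence ball around $\nu_N$ contains no atomless law, so one cannot argue that it covers the truth. The objective is a transport cost with no twist condition, and its optimal couplings need not be unique or stable. It is also not an expectation under $\nu$. The familiar $1/N$ bound for strongly convex stochastic programs \citep{SSSS} therefore does not apply, and we will see that its conclusion can fail.

We prove the following.
\begin{enumerate}
\item \textbf{Minimax regret.} In a complete market with atomless pricing kernel $\rho$, the minimax regret is of order $1/N$ if and only if $\mc B(\rho)<\infty$. If the density of $\rho$ vanishes to order $k>1$ at one interior point, the exact rate can be $N^{-(k+3)/(2k+2)}$ (Theorem~\ref{thm:minimax}). Thus the known law of the market decides how fast one can learn to invest against the unknown claim.
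\item \textbf{The ambiguity radius.} With probability at least $1-7e^{-t}$,
\[
\Reg(\hat X_\eta)\le C\,(1+\mc B(Z))\,(\eta+t/N),
\]
where $Z$ is a multiple of the pricing kernel and $C$ does not depend on the claim (Theorem~\ref{thm:upper}). The radius $\eta=\varphi''(1)z^2/(2N)$ makes $J^c(\eta)$ a lower confidence bound of asymptotic level $\Phi(z)$, with an explicit error (Theorem~\ref{thm:calib}).
\item \textbf{The optimal payoff.} For any compact convex ambiguity set, the robust payoff maximizes the expectation of a single shadow utility (Theorem~\ref{thm:exist}). This result and those in (2) also hold in incomplete markets.
\end{enumerate}

Compared with the literature on data-driven robust optimization, the new feature is the objective. The variance expansion and the $\chi^2$ calibration of the radius are known for expectations \citep{Lam,DGN} and for smooth functionals \citep{HL}. Here no smoothness in $\nu$ is assumed. We derive it from the market.

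Compared with statistical optimal transport, we obtain a second-order rate with no condition on the sampled measure. The lower complexity principle of \citet{HSM} removes the dimension of the claim, and we borrow its observation that $c$-transforms do not increase covering numbers. On its own it gives $N^{-1/2}$. The fast rates of \citet{MBNW} and \citet{GMS} concern the quadratic cost and uniformly convex potentials. \citet{Ruan} proves central limit theorems for the cost of projection in the convex order.

Finally, Theorem~\ref{thm:exist} combines the duality method of \citet{KS} with weak optimal transport \citep{GRST}. Its martingale step, confined to the flat parts of a convex potential, parallels the theorem of \citet{GJ}. The idea that a law-invariant optimum is also an expected utility optimum appears in \citet{BS}.

\subsection{Organization}
Section~\ref{sec:model} gives the assumptions. Section~\ref{sec:dual} constructs the optimal payoff, and Section~\ref{sec:upper} bounds its regret. Section~\ref{sec:calib} calibrates the radius. Section~\ref{sec:lower} proves the minimax theorem, and Section~\ref{sec:concl} concludes.

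\section{Problem formulation}\label{sec:model}

\subsection{Market, utility and divergence}
Let $\mc K$ be a convex set of nonnegative random variables on $(\Omega,\mc F,\mP)$ that is bounded in $L^1$, is closed in probability, and contains a strictly positive element. For an initial capital $x_0>0$, let
\[
\mc A=\{X\ge0:\E[\rho X]\le x_0\text{ for all }\rho\in\mc K\}.
\]
The complete market of \citet{GLM} is the case $\mc K=\{\rho\}$. General arbitrage-free semimartingale markets also have this form \citep[Proposition 3.1]{KS}.

Fix $a\in(0,1)$ and $M>0$, and set
\begin{equation}\label{eq:w}
w(r)=\frac{aM}{2}\,\frac{\min(r^a,r^{-a})}{r^2},\qquad I_0(r)=\int_r^\infty w(s)\dd s .
\end{equation}

\begin{assumption}[Utility function]\label{as:U}
The claim takes values in a compact metric space $\mc Y$. The function $U:[0,\infty)\times\mc Y\to[-M,M]$ is continuous and strictly concave in $x$, hence strictly increasing in $x$. The demand $I(r,y)=\operatorname{argmax}_{x\ge0}\{U(x,y)-rx\}$ satisfies
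\[
I(r,y)-I(r',y)\le I_0(r)-I_0(r'),\qquad 0<r<r'.
\]
\end{assumption}

\begin{assumption}[Divergence]\label{as:phi}
The function $\varphi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and $C^3$ near $1$, with $\varphi(1)=0$ and $\kappa:=\varphi''(1)>0$.
\end{assumption}

If $\nu'=p\mu+\nu^\perp$ is the Lebesgue decomposition, then $D_\varphi(\nu',\mu)=\int\varphi(p)\dd\mu+\varphi'_\infty\nu^\perp(\mc Y)$, where $\varphi'_\infty=\lim_{s\to\infty}\varphi(s)/s$. The ball $D_\eta$ is convex and weakly compact.

Both assumptions hold throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a$, $M$ and $\varphi$. In particular they do not depend on $\mc Y$, which may be infinite-dimensional, or on the regularity of $U$ in $y$.

\subsection{Examples}
The following are checked in Appendix~\ref{app:ex}.

\begin{example}[Utilities]\label{ex:U}
Let $b$ be positive and continuous. The four utilities of \citet{GLM},
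\[
-e^{-\alpha(x+y)}\ \ (\alpha>0),\qquad -e^{-b(y)x},\qquad \frac{b(y)\,x}{1+x},\qquad \frac{b(y)\,x^\alpha}{1+x^\alpha}\ \ (0<\alpha<1),
\]
satisfy Assumption~\ref{as:U} for suitable $a$ and $M$.
\end{example}

\begin{example}[Black--Scholes market]\label{ex:BS}
If $\log\rho$ is normal with standard deviation $s>0$, then $\mc B(\lambda\rho)\le2sM$ for every $\lambda>0$.
\end{example}

\subsection{Notations and concepts}
We write $\mu f=\int f\dd\mu$, $0/0=0$, and $b_f(r,s)=f(r)-f(s)-f'(s)(r-s)$. The standard normal distribution function is $\Phi$. All sample bounds are proved on measurable events, so probabilities involving $\hat X_\eta$ may be read as inner or outer probabilities.

With $A=2/(1-a)$, the weight satisfies
\begin{equation}\label{eq:wprop}
rw(r)\text{ is decreasing},\quad w(r/2)\le8w(r),\quad 2I_0(r)\le Arw(r),\quad \int_0^\infty rw(r)\dd r=M,
\end{equation}
and $r^2w(r)\le M$. Let
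\[
\mc G=\Big\{g:\ g(r)=\int_0^\infty(s-r)_+\,g''(s)\dd s,\ \ 0\le g''\le2w\Big\}.
\]
This is a compact convex subset of $C([0,\infty])$. Its members satisfy $0\le g\le2M$ and $0\le-g'(r)\le Arw(r)$.

The conjugate utility is
\[
V(r,y)=\sup_{x\ge0}\{U(x,y)-rx\}=U(0,y)+\int_r^\infty I(s,y)\dd s .
\]
It is continuous on $[0,\infty]\times\mc Y$, with $0\le V_{rr}\le w$, and $U(x,y)=\inf_{r\ge0}\{V(r,y)+rx\}$. For $g\in\mc G$ put
\[
\psi_g(y)=\min_{r\in[0,\infty]}\{V(r,y)-g(r)\},\qquad f_g(x)=\inf_{r\ge0}\{g(r)+rx\}.
\]
Then $\|\psi_g-\psi_{\hat g}\|_\infty\le\|g-\hat g\|_\infty$, and
\begin{equation}\label{eq:split}
U(x,y)\ge f_g(x)+\psi_g(y).
\end{equation}

Let $H^2=\int(\sqrt{\mathrm d\nu'}-\sqrt{\mathrm d\mu})^2$. Assumption~\ref{as:phi} gives $\varphi(s)\ge c(\sqrt s-1)^2$, so $H^2\le CD_\varphi(\nu',\mu)$. Write $\mathrm d\nu'-\mathrm d\mu=(\sqrt{\mathrm d\nu'}-\sqrt{\mathrm d\mu})^2+2\sqrt{\mathrm d\mu}\,(\sqrt{\mathrm d\nu'}-\sqrt{\mathrm d\mu})$ and use the Cauchy--Schwarz inequality. For bounded $\chi$ this gives
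\begin{equation}\label{eq:hell}
D_\varphi(\nu',\mu)\le\eta\quad\Longrightarrow\quad|(\nu'-\mu)\chi|\le C\eta\|\chi\|_\infty+C\sqrt{\eta\,\mu(\chi^2)} .
\end{equation}

\section{Duality and the optimal decision}\label{sec:dual}

In this section $D$ is any nonempty, convex, weakly compact set of laws on $\mc Y$. Let $\mc Z=\{(\lambda\rho,\lambda):\lambda\ge0,\ \rho\in\mc K\}$, which is a convex cone. For $\zeta=(Z,\lambda)\in\mc Z$ and a law $\mu$ on $\mc Y$, put
\[
K_\mu(g,\zeta)=\mu\psi_g+\E[g(Z)]+\lambda x_0 .
\]

\begin{definition}
An \emph{equilibrium} for $D$ consists of $g\in\mc G$, $\zeta=(Z,\lambda)\in\mc Z$ with $Z>0$, and random variables $R\in(0,\infty)$ and $Y\in\mc Y$ on an extension of $(\Omega,\mc F,\mP)$, such that:
\begin{enumerate}
\item[(E1)] $X:=-g'(Z)$ belongs to $\mc A$, and $\E[ZX]=\lambda x_0$;
\item[(E2)] $\E[R\mid\mc F]=Z$ and $g'(R)=g'(Z)$;
\item[(E3)] $R$ minimizes $V(\cdot,Y)-g$;
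\item[(E4)] the law $\nu^*$ of $Y$ lies in $D$ and minimizes $\mu\mapsto\mu\psi_g$ there.
\end{enumerate}
\end{definition}

By (E2) and (E3), $g$ is affine between $Z$ and $R$, $\E[g(R)]=\E[g(Z)]$, and $X=I(R,Y)$. So $R$ is the realized marginal utility, and it can differ from $Z$ only where the payoff is flat. For $\hat g\in\mc G$ define
\[
\Delta_{\hat g}=V(R,Y)-\hat g(R)-\psi_{\hat g}(Y)\in[0,4M].
\]

\begin{lemma}\label{lem:verify}
In an equilibrium the following hold for every law $\mu$ and all $\zeta'\in\mc Z$, $\hat g\in\mc G$, $\tilde X\in\mc A$:
\begin{gather}
K_\mu(g,\zeta)\le J(X,\mu),\qquad K_\mu(g,\zeta)\le K_\mu(g,\zeta'),\label{eq:v1}\\
K_{\nu^*}(g,\zeta)-K_{\nu^*}(\hat g,\zeta)=\E[\Delta_{\hat g}+b_{\hat g}(R,Z)]\ge0,\label{eq:v2}\\
K_{\nu^*}(g,\zeta)-J(\tilde X,\nu^*)\ge\E[V(R,Y)+R\tilde X-U(\tilde X,Y)]\ge0.\label{eq:v3}
\end{gather}
\end{lemma}
\begin{proof}
Since $f_g(X)=g(Z)+ZX$, the first inequality follows from \eqref{eq:split} and (E1). The second follows from $g(Z')\ge g(Z)-X(Z'-Z)$ and $\E[Z'X]\le\lambda'x_0$.

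By (E3), $K_{\nu^*}(g,\zeta)=\E[V(R,Y)]+\lambda x_0$. Subtracting $K_{\nu^*}(\hat g,\zeta)$ leaves $\E[\Delta_{\hat g}+\hat g(R)-\hat g(Z)]$, and (E2) gives \eqref{eq:v2}. Finally, $J(\tilde X,\nu^*)\le\E[U(\tilde X,Y)]$ and $\E[R\tilde X]=\E[Z\tilde X]\le\lambda x_0$, which give \eqref{eq:v3}.
\end{proof}

\begin{theorem}[Shadow utility]\label{thm:exist}
An equilibrium for $D$ exists. Its payoff $X=-g'(Z)$ is the unique maximizer of $\inf_{\mu\in D}J(\cdot,\mu)$ over $\mc A$, and the maximum equals
\[
K_{\nu^*}(g,\zeta)=v(\nu^*)=\min_{\mu\in D}v(\mu).
\]
Moreover, $X$ maximizes the expected shadow utility $\E[f_g(\cdot)]$ over $\mc A$.
\end{theorem}
\begin{proof}
Given an equilibrium, optimality and the value follow from \eqref{eq:v1}, (E4) and \eqref{eq:v3}. Any maximizer $\tilde X$ makes \eqref{eq:v3} vanish, so $\tilde X=I(R,Y)=X$. The last assertion follows from $f_g(\tilde X)\le g(Z)+Z\tilde X$. We prove existence in four steps.

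\textbf{Step 1}: \textit{A saddle point.}
Let $\Gamma$ be the compact convex set of laws on $[0,\infty]\times\mc Y$ with second marginal in $D$. Put
\[
L(g;\gamma,\zeta)=\int\big(V(r,y)-g(r)\big)\dd\gamma+\E[g(Z)]+\lambda x_0 .
\]
This is continuous and affine in $g$ on the compact convex set $\mc G$, and convex in $(\gamma,\zeta)\in\Gamma\times\mc Z$. Under these conditions the minimax theorem of \citet{Fan} gives $\max_g\inf L=\inf\max_gL$.

The infimum on the right is attained. Along a minimizing sequence $\lambda_n$ is bounded, since $L\ge\lambda x_0-3M$. Pass to a subsequence along which $\gamma_n\to\gamma$, $\lambda_n\to\lambda$ and, by the theorem of \citet{Kom}, the Ces\`aro means of the $L^1$-bounded sequence $\rho_n$ converge a.s.\ to some $\rho\in\mc K$. The Ces\`aro means of $(\gamma_n,\lambda_n\rho_n,\lambda_n)$ are still minimizing and converge to $(\gamma,\lambda\rho,\lambda)$. Each $L(g;\cdot)$ converges along them. So $L$ has a saddle point $(g;\gamma,\zeta)$. By minimality, $\gamma$ is concentrated on pairs that satisfy (E3), and its second marginal satisfies (E4).

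\textbf{Step 2}: \textit{The budget.}
The point $\zeta$ minimizes $\E[g(Z)]+\lambda x_0$ over $\mc Z$. Let $X=-g'(Z)$, with the right derivative at $0$. Add $\varepsilon(\rho',1)$ to $\zeta$ and let $\varepsilon\downarrow0$. Monotone convergence gives $\E[\rho'X]\le x_0$ for all $\rho'\in\mc K$, so $X<\infty$ and $X\in\mc A$. Since $rg'(r)$ is bounded, differentiating along $(1+\varepsilon)\zeta$ gives $\E[ZX]=\lambda x_0$.

\textbf{Step 3}: \textit{A stochastic order.}
Let $S(s)=\int(s-r)_+\dd\gamma-\E(s-Z)_+$, which is continuous with $S(0)=0$. The part of $L$ that depends on $g$ is $-\int g''S\dd s$. Hence $g''=0$ a.e.\ on $\{S>0\}$ and $g''=2w$ a.e.\ on $\{S<0\}$.

Suppose $(s_0,s_1)$ is a component of $\{S<0\}$. Each $V(\cdot,y)-g$ is strictly concave there and has no minimizer there. So $\gamma$ gives no mass to $r\in(s_0,s_1)$, and $S$ is concave on this interval. If $s_1<\infty$, this contradicts $S(s_0)=S(s_1)=0$. If $s_1=\infty$, then $V(r,y)-g(r)<U(0,y)$ for $s_0<r<\infty$, so $r=\infty$ is not a minimizer either. Then $S'(s)=\mP(Z>s)\ge0$ for a.e.\ $s>s_0$, again a contradiction. Therefore $S\ge0$ and $\int g\dd\gamma=\E[g(Z)]$.

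\textbf{Step 4}: \textit{The coupling.}
We now have $\int\min(r,s)\dd\gamma\le\E\min(Z,s)$ for all $s$. By the theorem of \citet{Str}, this ordering provides a coupling of $Z$ with a variable $R$, distributed as the first marginal of $\gamma$, such that $\E[R\mid Z]\le Z$. On an extension, draw $R$ from its conditional law given $Z$, and then draw $Y$ from $\gamma(\mathrm dy\mid R)$. Then
\[
0=\E[g(R)-g(Z)]=\E\big[g(R)-g(Z)+X(R-Z)\big]+\E\big[X(Z-\E[R\mid\mc F])\big].
\]
Both integrands on the right are nonnegative, so both vanish. Thus $-X$ is a subgradient of $g$ at $R$, and by (E3) also of $V(\cdot,Y)$. This means that $U(X,Y)=V(R,Y)+RX$.

As $U(X,Y)<V(0,Y)$, we get $R>0$, hence $Z>0$ and $g'(R)=g'(Z)$. Also $\E[R\mid\mc F]=Z$ on $\{X>0\}$. On $\{X=0\}$ both $g$ and $V(\cdot,Y)$ are constant on $[R,\infty]$. Replacing $R$ by $R+Z-\E[R\mid\mc F]$ therefore preserves (E3) and gives (E2).
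\end{proof}

\section{Regret of the robust decision}\label{sec:upper}

In this section and the next, fix an equilibrium $(g,\zeta,R,Y)$ for the singleton $\{\nu\}$, and put $\psi=\psi_g$ and $\mc B=\mc B(Z)$. For $\hat g\in\mc G$ write $h=\hat g-g$ and
\begin{equation}\label{eq:dec}
\mc E(\hat g)=\E[\Delta_{\hat g}+b_{\hat g}(R,Z)],\qquad \chi_{\hat g}=\psi-\psi_{\hat g},\qquad\text{so that}\quad\chi_{\hat g}(Y)=h(R)+\Delta_{\hat g}.
\end{equation}
The last identity drives the proof. The term $h(R)$ sees the claim only through one real number. The term $\Delta_{\hat g}$ carries all its other features, but it is nonnegative with mean at most $\mc E(\hat g)$, so a relative error bound for it is enough.

\subsection{Reduction to the potentials}
\begin{lemma}\label{lem:basic}
Let $\hat g$, $\hat\zeta$ and $\hat X$ come from an equilibrium for a singleton $\{\nu'\}$, and let $T=(\nu-\nu')\chi_{\hat g}$. Then each of
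\[
\mc E(\hat g),\qquad\Reg(\hat X),\qquad v(\nu')-v(\nu)-(\nu'-\nu)\psi
\]
lies in $[0,T]$.
\end{lemma}
\begin{proof}
Let $Q=K_\nu(g,\zeta)-K_\nu(\hat g,\hat\zeta)$. By \eqref{eq:v1} for the second equilibrium, $Q\ge\mc E(\hat g)\ge0$ and $Q\ge\Reg(\hat X)$. By \eqref{eq:v1} for the first and \eqref{eq:v2} for the second,
\[
Q\le K_\nu(g,\hat\zeta)-K_\nu(\hat g,\hat\zeta)=K_{\nu'}(g,\hat\zeta)-K_{\nu'}(\hat g,\hat\zeta)+T\le T .
\]
The third quantity equals $T-Q$.
\end{proof}

\subsection{Coercivity of the dual problem}
The law of $R$ may have gaps and heavy tails even when $Z$ is lognormal, so $\mc B(R)$ may be infinite. We show that $\mc E$ controls $h'$ on the whole segment from $Z$ to $R$, which makes up for this.

\begin{lemma}\label{lem:growth}
Let $y\in\mc Y$, $0<s\le2R$ and $|p|\le Asw(s)$. Then
\[
\sup_{r>0}\big\{p(r-R)-b_{V(\cdot,y)}(r,R)\big\}\ge c\,\frac Rs\,\frac{p^2}{w(s)} .
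\]
\end{lemma}
\begin{proof}
Take $r=R+\tau pR/(sw(s))$ with $\tau=\min\{1/(2A),1/32\}$. Then $|r-R|\le R/2$. By \eqref{eq:wprop}, $b_{V(\cdot,y)}(r,R)\le4w(R)(r-R)^2$ and $Rw(R)\le4sw(s)$. So the expression is at least $(\tau-16\tau^2)Rp^2/(sw(s))$.
\end{proof}

Let $F$ and $F_R$ be the distribution functions of $Z$ and $R$. Put
\[
\pi(r)=\mP\big(\min(Z,R)\le r<\max(Z,R)\big),\qquad q(r)=F'(r)+\pi(r)/r .
\]

\begin{lemma}\label{lem:coercive}
For every $\hat g\in\mc G$,
\[
\int_0^\infty(h')^2\,\frac qw\dd r\le C\mc E(\hat g),\qquad\int_0^\infty F_R(1-F_R)\,\frac wq\dd r\le\mc B+M .
\]
\end{lemma}
\begin{proof}
Since $|F_R-F|\le\pi$, we have $F_R(1-F_R)\le F(1-F)+\pi$. This gives the second bound.

For the first, let $G=\Delta_{\hat g}+b_{\hat g}(R,Z)$, and let $s$ lie between $Z$ and $R$. Then $g'(s)=V_r(R,Y)$ and $b_{\hat g}(R,s)\le b_{\hat g}(R,Z)$. For every $r>0$,
\[
\Delta_{\hat g}\ge V(R,Y)-V(r,Y)+\hat g(r)-\hat g(R),\qquad\hat g(r)-\hat g(R)\ge\hat g'(s)(r-R)-b_{\hat g}(R,s).
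\]
Hence $G\ge h'(s)(r-R)-b_{V(\cdot,Y)}(r,R)$, and Lemma~\ref{lem:growth} yields
\begin{equation}\label{eq:point}
\frac Rs\,\frac{h'(s)^2}{w(s)}\le CG\qquad\text{if in addition }s\le2R .
\end{equation}
Take $s=Z$. By (E2), $\E[R\mathbf 1_{\{R\ge Z/2\}}\mid\mc F]\ge Z/2$, so
\begin{equation}\label{eq:atZ}
\int(h')^2\frac{F'}w\dd r\le\E\Big[\frac{h'(Z)^2}{w(Z)}\Big]\le C\mc E(\hat g).
\end{equation}

The remaining term $\int(h')^2\pi/(rw)\dd r$ is the expectation of the integral of $h'(s)^2/(sw(s))$ over the segment between $Z$ and $R$. If $R>Z$, that integral is at most $CG$ by \eqref{eq:point}.

If $R<Z$, write $h'(s)=h'(Z)-e(s)$, where $e(s)=\int_s^Z\hat g''\le Asw(s)$. Then
\[
e(s)^2=2\int_s^Z\hat g''(r)e(r)\dd r\le2A\int_s^Z\hat g''(r)\,rw(r)\dd r .
\]
As $sw(s)$ is decreasing, Fubini's theorem gives
\[
\int_R^Z\frac{h'(s)^2}{sw(s)}\dd s\le\frac{2h'(Z)^2}{w(Z)}+4A\int_R^Z(r-R)\hat g''(r)\dd r=\frac{2h'(Z)^2}{w(Z)}+4A\,b_{\hat g}(R,Z).
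\]
Take expectations and use \eqref{eq:atZ}.
\end{proof}

\subsection{Completion of the regret bound}
We need a ratio-type inequality in the spirit of \citet{GK}. Appendix~\ref{app:chain} gives a direct proof.

\begin{lemma}\label{lem:chain}
Let $(\phi_g)_{g\in\mc G}$ be measurable functions with $0\le\phi_g\le C$ and $\|\phi_g-\phi_{\hat g}\|_\infty\le C\|g-\hat g\|_\infty$. Let $P_N$ be the empirical measure of $N$ independent draws from $P$. For $\varepsilon\in(0,1]$ and $t\ge1$, with probability at least $1-2e^{-t}$,
\[
|(P_N-P)\phi_g|\le\varepsilon P\phi_g+\frac{Ct}{\varepsilon N}\qquad\text{for all }g\in\mc G .
\]
\end{lemma}

\begin{theorem}[Regret bound]\label{thm:upper}
Let $N\ge1$, $\eta\ge0$, $t\ge1$ and $\delta=C(1+\mc B)(\eta+t/N)$. With probability at least $1-7e^{-t}$, we have $\Reg(\hat X_\eta)\le\delta$ and
\begin{equation}\label{eq:lin}
0\le v(\nu')-v(\nu)-(\nu'-\nu)\psi\le\delta\qquad\text{for all }\nu'\in D_\eta .
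\end{equation}
\end{theorem}
\begin{proof}
Assume $\mc B<\infty$. An equilibrium for $D_\eta$ is also one for the singleton of its worst-case law. By Lemma~\ref{lem:basic} it therefore suffices to prove that
\begin{equation}\label{eq:goal}
(\nu-\nu')\chi_{\hat g}\le\tfrac12\mc E(\hat g)+\tfrac12\delta\qquad\text{for all }\hat g\in\mc G,\ \nu'\in D_\eta ,
\end{equation}
since then $T\le T/2+\delta/2$.

Let $P$ be the law of $(R,Y)$. Complete the sample to independent pairs $(R_i,Y_i)\sim P$, with empirical measure $P_N$. By \eqref{eq:dec},
\[
(\nu-\nu')\chi_{\hat g}=(P-P_N)\Delta_{\hat g}+(P-P_N)h(R)+(\nu_N-\nu')\chi_{\hat g}.
\]

\textbf{Step 1}: \textit{The nonnegative term.}
By Lemma~\ref{lem:chain}, outside an event of probability $2e^{-t}$, the first term is at most $\mc E(\hat g)/6+Ct/N$.

\textbf{Step 2}: \textit{The one-dimensional term.}
The second term equals $\int h'\xi\dd r$, where $\xi(r)=P_N(R\le r)-F_R(r)$. Put
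\[
\Xi=\min\{\xi^2w/q,\ rw|\xi|\},\qquad m=F_R(1-F_R)w/q+rw .
\]
Young's inequality and the bound $|h'|\le Arw$ give $|h'\xi|\le\varepsilon(h')^2q/w+C_\varepsilon\Xi$ for every $\varepsilon>0$. By Lemma~\ref{lem:coercive}, the second term is thus at most $\mc E(\hat g)/6+C\int\Xi\dd r$.

For fixed $r$, Bernstein's inequality gives $|\xi|\le\sqrt{2F_R(1-F_R)s/N}+s/N$ with probability at least $1-2e^{-s}$. Distinguishing which summand is larger, we get $\mP(\Xi>8sm/N)\le2e^{-s}$, and so $\E\exp(N\Xi/(16m))\le3$. Jensen's inequality with the weights $m/\int m$ gives
\[
\E\exp\Big(\frac{N\int\Xi\dd r}{16\int m\dd r}\Big)\le3,\qquad\text{where }\int m\dd r\le\mc B+2M .
\]
Hence $\int\Xi\dd r\le16(\mc B+2M)t/N$ outside an event of probability $3e^{-t}$.

\textbf{Step 3}: \textit{The ambiguity term.}
We have $h(R)-\E[h(R)]=-\int h'(r)(\mathbf 1_{\{R\le r\}}-F_R(r))\dd r$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:coercive} give $\Var h(R)\le C(1+\mc B)\mc E(\hat g)$. Since $\E[\Delta_{\hat g}^2]\le4M\mc E(\hat g)$, the same bound holds for $\Var_\nu\chi_{\hat g}$.

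Apply Lemma~\ref{lem:chain} to the functions $(\chi_{\hat g}-\nu\chi_{\hat g})^2$. Outside an event of probability $2e^{-t}$,
\[
\nu_N\big((\chi_{\hat g}-\nu\chi_{\hat g})^2\big)\le C(1+\mc B)\mc E(\hat g)+Ct/N .
\]
By \eqref{eq:hell} and Young's inequality, the third term is at most $\mc E(\hat g)/6+C(1+\mc B)\eta+Ct/N$.

Adding the three bounds proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
In the Black--Scholes market of Example~\ref{ex:BS}, Theorem~\ref{thm:upper} gives $\E[\Reg(\hat X_\eta)]\le C(1+s)(\eta+1/N)$. The bound is uniform over claims, their laws and the initial capital.
\end{remark}

\section{Calibration of the ambiguity radius}\label{sec:calib}

By \eqref{eq:lin}, the value is almost linear on $D_\eta$. For linear functionals the following expansion is well known \citep{Lam,DGN}. We prove the uniform version that we need.

\begin{lemma}\label{lem:var}
For any law $\mu$ on $\mc Y$, with $s^2=\Var_\mu\psi$,
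\[
\Big|\min_{D_\varphi(\nu',\mu)\le\eta}\nu'\psi-\mu\psi+s\sqrt{2\eta/\kappa}\,\Big|\le C\eta .
\]
\end{lemma}
\begin{proof}
Center $\psi$ so that $\mu\psi=0$, and let $\eta>0$. If $s\le C_1\sqrt\eta$, the claim follows from \eqref{eq:hell}. So assume $s>C_1\sqrt\eta$, with $C_1$ large.

Let $\tau=\sqrt{2\eta/\kappa}\,(1-C_2\sqrt\eta/s)$. The law $(1-\tau\psi/s)\mu$ has divergence at most $\frac\kappa2\tau^2(1+C\tau/s)$. This is at most $\eta$ if first $C_2$ and then $C_1$ are chosen large enough. Under this law $\psi$ has mean $-\tau s$, which gives the upper bound.

For small $|u|$ we have $u\le\varphi'_\infty$ and $\varphi(p)\ge u(p-1)-u^2/(2\kappa)-C|u|^3$ for all $p\ge0$. Take $u=-\tau'\psi$ with $\tau'=\sqrt{2\kappa\eta}/s$ and integrate. Every $\nu'$ in the ball satisfies $\eta\ge-\tau'\nu'\psi-\tau'^2s^2/(2\kappa)-C\tau'^3s^2$. This gives the lower bound.
\end{proof}

\begin{theorem}[Exact coverage]\label{thm:calib}
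Let $\sigma^2=\Var_\nu\psi$ and $t\ge1$. With probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:exp}
\big|J^c(\eta)-v(\nu)-(\nu_N-\nu)\psi+\sigma\sqrt{2\eta/\kappa}\,\big|\le C(1+\mc B)(\eta+t/N).
\end{equation}
If $\sigma>0$, $z\ge0$, $N\ge3$ and $\eta=\varphi''(1)z^2/(2N)$, then
\[
\Big|\mP\big(J^c(\eta)\le J(\hat X_\eta,\nu)\big)-\Phi(z)\Big|\le\frac{C(1+\mc B)(z^2+\log N)}{\sigma\sqrt N}.
\]
The same holds with $v(\nu)$ in place of $J(\hat X_\eta,\nu)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:exist} gives $J^c(\eta)=\min_{D_\eta}v$. So \eqref{eq:lin} and Lemma~\ref{lem:var} give \eqref{eq:exp} with the sample standard deviation $s_N$ of $\psi$ in place of $\sigma$. By Bernstein's inequality, $|s_N^2-\sigma^2|\le C(\sigma\sqrt{t/N}+t/N)$ with probability at least $1-4e^{-t}$. Then $|s_N-\sigma|\le C\sqrt{t/N}$, and \eqref{eq:exp} follows.

Now take $t=\log N$ and use the regret bound as well. Outside an event of probability $C/N$, both $J^c(\eta)-J(\hat X_\eta,\nu)$ and $J^c(\eta)-v(\nu)$ are within $C(1+\mc B)(z^2+\log N)/N$ of $(\nu_N-\nu)\psi-\sigma z/\sqrt N$. Since $|\psi|\le3M$, the Berry--Esseen theorem puts the distribution function of $\sqrt N(\nu_N-\nu)\psi/\sigma$ within $C/(\sigma\sqrt N)$ of $\Phi$. As $\Phi$ is Lipschitz, the claim follows.
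\end{proof}

\begin{remark}[The penalty parameter]
Center the ball at $\nu$ itself, so that $\nu$ is the nominal law of \citet{GLM}. The sampling terms in the proofs then vanish, and
\[
J^c(\eta)=v(\nu)-\sigma\sqrt{2\eta/\kappa}+O\big((1+\mc B)\eta\big).
\]
The penalty $\theta$ that their duality associates with $\eta$ lies in $-\partial J^c(\eta)$, and $J^c$ is convex. Hence $\theta\sqrt{2\kappa\eta}\to\sigma$ as $\eta\downarrow0$ whenever $\mc B<\infty$. This makes their implicit correspondence explicit to first order.
\end{remark}

\section{The minimax regret}\label{sec:lower}

Let the market be complete, and let $F$ now denote the distribution function of $\rho$. For $\Lambda>1$ define
\[
\mathfrak r_N=\sup_{(\mc Y,U)}\ \inf_{\tilde X}\ \sup_\nu\ \E\big[v(\nu)-J(\tilde X(Y_1,\dots,Y_N),\nu)\big].
\]
Here $(\mc Y,U)$ satisfies Assumption~\ref{as:U}, $\tilde X$ is any rule with values in $\mc A$, and $\nu$ is any law for which $\{\nu\}$ has an equilibrium with $\lambda\in[1/\Lambda,\Lambda]$.

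The last condition is only a normalization: for fixed $(\mc Y,U)$, every $\nu$ satisfies it once $\Lambda$ is large. Indeed, $\lambda x_0=\E[ZX]\le C$. Also $\mP(R\le2Z\mid\mc F)\ge1/2$, so $X\ge\min_yI(2\lambda\rho,y)$. By compactness and strict monotonicity this minimum tends to infinity as $\lambda\to0$, so the budget keeps $\lambda$ away from $0$.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $F$ be continuous. There is $\Lambda_0$, depending only on $F$, $x_0$, $a$ and $M$, such that the following hold for every $\Lambda\ge\Lambda_0$.
\begin{enumerate}
\item $\liminf_NN\mathfrak r_N>0$ and $\mathfrak r_N\le C/\sqrt N$.
\item If $\mc B(\rho)<\infty$, then $\mathfrak r_N\le C(1+\Lambda^a\mc B(\rho))/N$, and $\hat X_\eta$ attains the rate $1/N$ whenever $\eta=O(1/N)$. If $\mc B(\rho)=\infty$, then $N\mathfrak r_N\to\infty$.
\item Let $k>1$, and let the density of $\rho$ be proportional to $\min(|r-1|^k,1)$ times a lognormal density. Then $\mathfrak r_N\asymp N^{-(k+3)/(2k+2)}$ as $N\to\infty$.
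\end{enumerate}
The lower bounds already hold for additive utilities and claims with finitely many values.
\end{theorem}

\begin{proof}
From Step 2 on, constants may also depend on $F$, $x_0$ and $\Lambda$.

\textbf{Step 1}: \textit{The upper bounds in (1) and (2).}
Apply Lemma~\ref{lem:chain} to $\chi_{\hat g}+2M$ with $\varepsilon=N^{-1/2}$. Lemma~\ref{lem:basic} then gives $\E[\Reg(\hat X_0)]\le C/\sqrt N$. A change of variables gives $\mc B(\lambda\rho)\le\Lambda^a\mc B(\rho)$, so the upper bounds in (2) follow from Theorem~\ref{thm:upper}.

\textbf{Step 2}: \textit{A family of explicit equilibria.}
Let $u(0)=0$, $u'=I_0^{-1}$ and $U(x,y)=u(x+y)$ for $y\ge0$. Then $u(\infty)=M$ and $I(r,y)=(I_0(r)-y)_+$, so Assumption~\ref{as:U} holds. Fix $e_1,\dots,e_n>0$, and let $\mc Y=\{y_0,\dots,y_n\}$ with $y_0=0$ and $y_j=e_1+\dots+e_j$.

Take $\lambda>0$ and $0<d_1<d_1+e_1<d_2<\cdots$. Define the cells
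\[
C_j=[\alpha_j,\beta_j]=I_0^{-1}([d_j,d_j+e_j]),\qquad L_j=\beta_j-\alpha_j .
\]
Let $g\in\mc G$ have $g''=0$ on the cells and $g''=w$ elsewhere, so that
\[
-g'(r)=I_0(r)-\sum_j\min\{(I_0(r)-d_j)_+,\,e_j\}.
\]
Put $Z=\lambda\rho$ and $X=-g'(Z)$. If $Z$ lies in no cell, let $R=Z$. If $Z\in C_j$, let $R\in\{\alpha_j,\beta_j\}$ have conditional mean $Z$. Finally let $Y=I_0(R)+g'(R)\in\mc Y$.

Condition (E2) holds by construction. Since $I_0+g'$ is nonincreasing, the derivative $-g'(r)-(I_0(r)-Y)_+$ of $V(\cdot,Y)-g$ is nonpositive for $r<R$ and nonnegative for $r>R$. This is (E3). So whenever $\E[\rho X]=x_0$, we have an equilibrium for the law of $Y$. That law is determined by
\begin{equation}\label{eq:Pj}
P_j=\mP(Y\ge y_j)=\mP(R\le\alpha_j)=\frac1{L_j}\int_{C_j}F(s/\lambda)\dd s,
\end{equation}
and $X=d_j-y_{j-1}$ on $\{Z\in C_j\}$.

The integrand in \eqref{eq:v3} equals $\sup_r\{(X-\tilde X)(r-R)-b_{V(\cdot,Y)}(r,R)\}$. It does not increase when $X-\tilde X$ is truncated towards $0$. So Lemma~\ref{lem:growth} with $s=R$ gives
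\begin{equation}\label{eq:sep}
\Reg(\tilde X)\ge c\,\E\Big[\frac{\min\{|\tilde X-X|,Rw(R)\}^2}{w(R)}\Big]\qquad\text{for all }\tilde X\in\mc A .
\end{equation}

Call a finite family of intervals $[\bar\alpha_j,\bar\beta_j]$ a \emph{design} if $\bar\beta_j\le2\bar\alpha_j$, the masses $\mu_j=F(\bar\beta_j)-F(\bar\alpha_j)$ lie in $(0,1)$, and the longer intervals $[\bar\alpha_j,\bar\beta_j^2/\bar\alpha_j)$ are disjoint. Number them from right to left and take $C_j=\lambda[\bar\alpha_j,\bar\beta_j]$. Each cell is followed by a cell-free interval of comparable $w$-measure, so $cI_0\le-g'\le I_0$.

The cost $\E[\rho X]$ is continuous in $\lambda$, and $\E[\rho I_0(\lambda\rho)]$ decreases from $\infty$ to $0$. Hence some $\lambda\in[2/\Lambda_0,\Lambda_0/2]$ meets the budget, where $\Lambda_0$ does not depend on the design. Each design thus yields numbers $e_j$ and a base point $(d,\ell)$, with $\ell=\log\lambda$.

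\textbf{Step 3}: \textit{The local bound for one design.}
Keep the $e_j$ fixed and vary $(d,\ell)$. Since $F$ is continuous, the $P_j$ and the cost are $C^1$ functions of $(d,\ell)$. Let $z_j=\E[Z\mid Z\in C_j]$ and $\Theta_0=\E[Z^2w(Z);Z\notin\bigcup_jC_j]$. At the base point, differentiating \eqref{eq:Pj} and the formula for $-g'$ gives
\begin{equation}\label{eq:jac}
\delta P_j=-\frac{\mu_j}{L_j}\Big(\frac{\delta d_j}{w_j}+r_j\,\delta\ell\Big),\qquad
\lambda\,\delta\E[\rho X]=\sum_j\mu_jz_j\,\delta d_j-\Theta_0\,\delta\ell .
\end{equation}
Here $r_j\in C_j$, and $w_j$ lies between $w(\beta_j)$ and $w(\alpha_j)$. Put $\Theta=\Theta_0+\sum_j\mu_jz_jr_jw_j$, so that $\Theta\ge c\,\E[Z^2w(Z)]\ge c$. At constant cost, \eqref{eq:jac} has the unique solution
\begin{equation}\label{eq:inv}
\delta\ell=-\frac1\Theta\sum_jz_jw_jL_j\,\delta P_j,\qquad
\delta d_j=-\frac{w_jL_j}{\mu_j}\,\delta P_j-r_jw_j\,\delta\ell .
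\end{equation}
By the inverse function theorem, every law on $\mc Y$ near the base law arises from Step 2, and $d$ is a $C^1$ function of that law. The base law charges every point of $\mc Y$, because $F(\bar\alpha_j)<P_j<F(\bar\beta_j)$.

The influence function of $d_j$ is obtained by substituting $\mathbf 1_{\{Y\ge y_i\}}-P_i$ for each $\delta P_i$ in \eqref{eq:inv}. Let $s_j^2$ be its variance. The influence function of $\ell$ is bounded by $C$, since $\sum_jz_jw_jL_j\le C\int rw\dd r$. Also $\sum_j\mu_jr_j^2w_j\le C$. Therefore
\begin{equation}\label{eq:Sigma}
\sum_j\frac{\mu_j}{w_j}s_j^2\ge c\,\Sigma-C,\qquad
\Sigma:=\sum_jP_j(1-P_j)\,w(\bar\alpha_j)\,\frac{(\bar\beta_j-\bar\alpha_j)^2}{\mu_j},
\end{equation}
with constants that do not depend on the design.

Let $E_j$ be the event that $\rho$ lies in a fixed compact subinterval of $(\bar\alpha_j,\bar\beta_j)$ of mass at least $\mu_j/2$. Near the base point, $X=d_j-y_{j-1}$ on $E_j$. Given a rule $\tilde X$, let $\tilde d_j$ be a median of $\tilde X+y_{j-1}$ under $\mP(\cdot\mid E_j)$. By \eqref{eq:sep} there is $\delta_0>0$, depending on the design, such that
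\[
\Reg(\tilde X)\ge c\min\Big\{\sum_j\frac{\mu_j}{w_j}(\tilde d_j-d_j)^2,\ \delta_0\Big\}
\]
for all laws near the base law.

We use the H\'ajek--Le Cam theorem \citep[Theorem 8.11]{vdV} in this multinomial model. It states that, for a differentiable functional and a symmetric loss with convex sublevel sets, the local asymptotic maximal risk of $\sqrt N(\tilde d-d)$ is at least the risk of a centered normal vector with the covariance of the influence function. Apply it to the loss $x\mapsto\min\{\sum_j\mu_jx_j^2/w_j,K\}$ and let $K\to\infty$. This gives
\begin{equation}\label{eq:lam}
\liminf_NN\mathfrak r_N\ge c\sum_j\frac{\mu_j}{w_j}s_j^2 .
\end{equation}

\textbf{Step 4}: \textit{The lower bounds in (1) and (2).}
Take a design with one cell. If $\delta d_1=0$ at constant cost, then \eqref{eq:jac} forces $\delta\ell=0$ and $\delta P_1=0$. So $s_1>0$, and \eqref{eq:lam} proves (1).

Now let $\mc B(\rho)=\infty$. By \eqref{eq:Sigma} and \eqref{eq:lam}, it suffices to find designs with $\Sigma$ arbitrarily large. Suppose first that $F$ is constant, with a value in $(0,1)$, on a maximal interval $[r_-,r_+]$ of positive length. Fix $\bar\alpha\in(\max(r_-,2r_+/3),r_+)$ and use the single cell $[\bar\alpha,r_++\varepsilon]$. Its mass is positive and tends to $0$ with $\varepsilon$, so $\Sigma\to\infty$.

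Otherwise, fix a compact interval $\mc I\subset\{0<F<1\}$ and consider all cells $[e^{i\tau},e^{(i+1)\tau}]$ inside it. The even ones form a design, and so do the odd ones. The sum of their two values of $\Sigma$ is the integral of a step function, which converges a.e.\ on $\mc I$ to $F(1-F)w/F'$ as $\tau\to0$. By Fatou's lemma, one of the two values is arbitrarily large when $\mc I$ is large and $\tau$ is small.

\textbf{Step 5}: \textit{Proof of (3).}
Let $L=N^{-1/(2k+2)}$, so that the claimed rate is $L^{k+3}=L^{1-k}/N$.

For the upper bound, replace $q$ by $\tilde q=q+L^k\mathbf 1_{[\lambda-L,\lambda+L]}$. On this window $|h'(r)|\le|h'(r+2L)|+CL$ and $q(r+2L)\ge cL^k$. So Lemma~\ref{lem:coercive} gives
\[
\int(h')^2\,\frac{\tilde q}w\dd r\le C\mc E(\hat g)+CL^{k+3}.
\]
The tails of $\rho$ are comparable to lognormal tails, so the inequality $F_R(1-F_R)\le F(\cdot/\lambda)(1-F(\cdot/\lambda))+\pi$ gives $\int F_R(1-F_R)w/\tilde q\dd r\le CL^{1-k}$. Repeat Steps 1 and 2 of the proof of Theorem~\ref{thm:upper} with $\tilde q$ and $\eta=0$. They give $\E[\Reg(\hat X_0)]\le C(L^{k+3}+L^{1-k}/N)$.

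For the lower bound, take the design $[1,1+L]$, for which $e_1\asymp L$. Lower $d_1$ by $e_1/2$. This changes $X$ by $O(L)$ on an event of probability $O(L^{k+1})$ on which $\rho$ is bounded. Near the base point the derivative of the cost in $\ell$ is at most $-c$. So a change of $O(L^{k+2})$ in $\ell$ restores the budget and gives a second equilibrium.

On the scale of $\rho$, both cells lie in $[1-CL,1+CL]$, and they share an interval of length at least $cL$. This interval has mass at least $cL^{k+1}$, and on it the two optimal payoffs differ by $e_1/2$. By \eqref{eq:sep}, the two regrets of any payoff add up to at least $cL^{k+3}$.

By \eqref{eq:Pj}, both values of $P_1$ are within $CL^{k+1}=CN^{-1/2}$ of $F(1)\in(0,1)$. The two laws of the sample therefore have Kullback--Leibler divergence at most $C$, and their pointwise minimum has mass at least $\frac12e^{-C}$ \citep[Lemma 2.6]{Tsy}. Hence $\mathfrak r_N\ge cL^{k+3}$.
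\end{proof}

\section{Conclusion}\label{sec:concl}

In a complete market with an atomless pricing kernel, one integral of that kernel decides whether the investor can learn to hold an arbitrary intractable claim at the rate $1/N$. When she can, the divergence model of \citet{GLM} achieves this rate. Its radius can then be read from the normal table, whatever the dimension of the claim.

Three questions remain open. We have not treated unbounded utilities such as the logarithm. In incomplete markets our bounds involve the endogenous kernel $Z$, and we do not have a criterion in terms of $\mc K$ alone. We also do not know whether the logarithm in the coverage error is necessary.

\appendix
\section{Verification of the examples}\label{app:ex}

For Example~\ref{ex:U} it suffices to show that $r^2|\partial_rI|\le C\min(r^a,r^{-a})$ for some $a$, and then to enlarge $M$. For the first three utilities, $I(r,y)=0$ for all large $r$, uniformly in $y$. Direct calculation gives $r^2|\partial_rI|\le Cr$ for the first two and $r^2|\partial_rI|\le C\sqrt r$ for the third.

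For the fourth, $-xU_{xx}/U_x\ge1-\alpha$, so $r^2|\partial_rI|\le rI/(1-\alpha)$. From $r=U_x(I,y)\le C\min(I^{\alpha-1},I^{-\alpha-1})$ we get $rI\le C\min(r^{-\alpha/(1-\alpha)},r^{\alpha/(1+\alpha)})$. So $a=\alpha/(1+\alpha)$ works.

In Example~\ref{ex:BS}, let $z$ be the standardized value of $\log r$. The Gaussian Mills ratio is at most $2$ on $[0,\infty)$, so $F(1-F)/F'=sr\,\Phi(z)(1-\Phi(z))/\Phi'(z)\le2sr$. Now use $\int rw\dd r=M$.

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

For $g\in\mc G$, the function $s\mapsto g(e^s)$ has a bounded second derivative, and its first derivative is at most $Ce^{-a|s|}$ in absolute value. So it varies by less than $u$ on each side of an interval of length $C\log(e/u)$. On a unit interval, a bounded subset of $C^{1,1}$ has uniform $u$-entropy at most $Cu^{-1/2}$ \citep[Theorem 2.7.1]{vdVW}. Hence $\mc G$, and with it $\{\phi_g\}$, has uniform $u$-entropy at most $Cu^{-1/2}\log(e/u)\le Cu^{-2/3}$ for $u\le1$.

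Let $u_0$ bound the functions $\phi_g$, and let $u_k=2^{-k}u_0$. For $\phi=\phi_g$, let $\pi_k\phi$ be a nearest point in a minimal $u_k$-net. Approximate $\phi$ from below by
\[
\phi^0=0,\qquad\phi^k=\max\{\phi^{k-1},\ \pi_k\phi-u_k\}.
\]
Then $0\le\phi-\phi^k\le2u_k$. The increments $d_k=\phi^k-\phi^{k-1}$ take values in $[0,4u_k]$ and sum to $\phi$. As $g$ varies there are at most $e^{H_k}$ possible functions $d_k$, where $H_k\le C2^{2k/3}$.

If $0\le d\le b$, apply Chernoff's bound with parameter $\varepsilon/b$, using $e^x\le1+x+x^2$ for $x\le1$. It gives
\[
\mP\Big(|(P_N-P)d|>\varepsilon Pd+\frac{bs}{\varepsilon N}\Big)\le2e^{-s}.
\]
Use this for every possible $d_k$, with $b=4u_k$ and $s=H_k+k+t$. Outside an event of probability $2e^{-t}$, summing over $k\ge1$ gives
\[
|(P_N-P)\phi|\le\varepsilon P\phi+\frac4{\varepsilon N}\sum_{k\ge1}u_k(H_k+k+t)\le\varepsilon P\phi+\frac{Ct}{\varepsilon N}.
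\]
This proves the lemma. \qed

\end{document}
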